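\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\DeclareMathOperator{\Tr}{\mathbf{Tr}}
\DeclareMathOperator{\Span}{\mathbf{span}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}

\title{Robust Gram operator estimates\\ through complex Gaussian perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Giulini's dimension-free bound for the robust estimation of a Gram
operator under fourth moment assumptions, with the same estimator and the same constants.
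The idea is to perturb the parameter by a complex Gaussian vector. The logarithmic envelope of
the influence function then becomes subharmonic, and the sub-mean value inequality replaces the
approximate convexity arguments of earlier proofs. The result holds in any separable Hilbert
space. After retuning the estimator, the constant $98.5$ of the original bound drops to $8.52$.
\end{abstract}

\tableofcontents

\section{Introduction}

Principal component analysis, its kernel version and spectral clustering all depend on the
second moments of a random vector $X$ taking values in a space of large or infinite dimension.
If this space is a real separable Hilbert space $\cH$, these moments are described by the Gram
operator and its quadratic form,
\[
\cG\theta=\E\bigl[\langle\theta,X\rangle X\bigr],\qquad
N(\theta)=\langle\cG\theta,\theta\rangle=\E\bigl[\langle\theta,X\rangle^2\bigr].
\]
We want to estimate $N$ in all directions at once from independent copies $X_1,\dots,X_n$ of $X$,
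whose law may have heavy tails.

Starting from the mean estimator of Catoni \cite{Cat12}, Giulini \cite{Giu} constructed an
estimator $\widehat N$ whose relative error in a unit direction $\theta$ is of order
\[
\sqrt{\frac{\kappa}{n}\left(\frac{\Tr(\cG)}{N(\theta)}+\log\frac{\log n}{\epsilon}\right)}
\]
whenever this quantity is small. Here $\kappa$ bounds the kurtosis of the marginals of $X$, and
the bound holds for all $\theta$ on one event of probability at least $1-2\epsilon$. The precise
statement, Propositions 2.3 and 3.2 of \cite{Giu}, is the theorem that we prove again.
A dimension-dependent counterpart is due to Catoni \cite{Cat16}.

The difficulty lies in one step. The estimator is built from sums of terms
$\psi(\langle\theta,X_\ell\rangle^2-\lambda)$, where $\psi$ is an influence function, whereas the
PAC-Bayesian method controls averages over Gaussian perturbations of $\theta$. As $\psi$ is not
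convex, Jensen's inequality does not relate the two. In \cite[Section 7.1]{Giu} one constructs an
auxiliary majorant of $\psi$, proves for it a Jensen inequality with a truncated variance as error
term, turns this error into a Gaussian average by a reflection argument, and absorbs it into a
logarithm.

Later work either shortens this step or changes the estimator. Zhivotovskiy
\cite[Lemma 4]{Zhi} condenses it into two inequalities, one producing an error term and the other
absorbing it. Abdalla and Zhivotovskiy \cite{AZ} use them to obtain optimal rates in operator norm,
improving on \cite{MZ}. Catoni and Giulini \cite{CG} get short proofs for other estimators, which
contain the Gaussian integral in their definition. Oliveira and Rico \cite{OR}, and Oliveira, Rico
and Thompson \cite{ORT}, study trimmed means by a counting argument and an estimate of the
smoothing residual. Abdalla and Mendelson \cite{AM} obtain direction-dependent guarantees for yet
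another procedure.

We keep the estimator and remove the error term. The influence function lies below
$\log\bigl[(1+|1+t|^2)/2\bigr]$, which is not convex on $\R$ but is subharmonic on $\C$.
Subharmonicity is preserved by composition with polynomials. Hence, when $\theta$ is perturbed by
a \emph{complex} Gaussian vector, Jensen's inequality holds exactly and in the required direction.
This perturbation also leaves the mean of $\langle\theta,X\rangle^2$ unchanged, so that there is no
bias to correct. The deterministic part of the proof is shortened as well: we test the sign of the
criterion at two points, with no roots to compute and no confidence functions to invert.

The estimator, its parameter grid and the optimization over that grid are those of \cite{Giu}.
The change of measure is the usual PAC-Bayesian argument \cite{Cat12,CG}, which we write out.
The subharmonicity that we use is classical, and bounding a point value by a complex Gaussian
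average is familiar from the Bargmann--Fock space \cite{Bar}. Unbiased perturbations were obtained
in \cite{CG,Zhi} by using two independent real Gaussian vectors. We do not know of an earlier use of
complex perturbations in this problem.

Section \ref{sec:fin} defines the estimator and states the bound in $\R^d$. Section \ref{sec:inf}
passes to Hilbert spaces and deduces an estimate of the operator $\cG$ itself. The longer proofs
are collected in Section \ref{sec:proofs}. No result of the papers cited above is used.

\section{The finite-dimensional setting}\label{sec:fin}

Let $X\in\R^d$ have Gram matrix $G=\E[XX^\top]$. We assume that we know constants $\kappa>1$ and
$s_4>0$ such that
\begin{equation}\label{eq:mom}
\E\bigl[\langle\theta,X\rangle^4\bigr]\le\kappa N(\theta)^2\quad\text{for all }\theta,
\qquad \E\bigl[\|X\|^4\bigr]\le s_4^4,
\end{equation}
and we put $T=\kappa^{-1/2}s_4^2$. In an orthonormal basis $(e_k)$, Minkowski's inequality gives
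\[
\E\bigl[\|X\|^4\bigr]^{1/2}\le\sum_k\E\bigl[\langle e_k,X\rangle^4\bigr]^{1/2}\le\kappa^{1/2}\Tr(G).
\]
Thus $T\le\Tr(G)$ when $s_4^4=\E[\|X\|^4]$.

Let $\psi:\R\to\R$ be any continuous non-decreasing function such that
\begin{equation}\label{eq:psi}
-\log\bigl(1-t+t^2/2\bigr)\le\psi(t)\le\log\bigl(1+t+t^2/2\bigr),\qquad t\in\R .
\end{equation}
The bounded influence function of \cite{Giu} is one example, but boundedness will not be needed.
Fix $\epsilon\in\,]0,1/2[$ and consider, for $\lambda>0$, the criterion
\[
r_\lambda(\theta)=\frac1n\sum_{\ell=1}^n\psi\bigl(\langle\theta,X_\ell\rangle^2-\lambda\bigr).
\]
All the probabilistic content of the paper is in the next statement.

\begin{prop}\label{prop:dev}
Let $\lambda,\beta>0$. With probability at least $1-2\epsilon$, for every $\theta\in\R^d$,
\begin{multline}\label{eq:dev}
\bigl|r_\lambda(\theta)-N(\theta)+\lambda\bigr|
\le\E\left[\frac{\bigl(\langle\theta,X\rangle^2-\lambda\bigr)^2}{2}
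+\frac{4\langle\theta,X\rangle^2\|X\|^2}{\beta}+\frac{4\|X\|^4}{\beta^2}\right]\\
+\frac{\beta\|\theta\|^2}{2n}+\frac{\log(\epsilon^{-1})}{n}.
\end{multline}
\end{prop}

The proof is in Section \ref{sec:pdev}.

\medskip
We now recall the estimator of \cite{Giu}. It involves a numerical constant $c$, equal there to
\[
c_0=\frac{15}{8\log(2)(\sqrt2-1)}\exp\Bigl(\frac{1+2\sqrt2}{2}\Bigr)=44.287\ldots
\]
We allow any $c\ge2$. Put
\[
K=1+\left\lceil2\log\frac{n}{72(2+c)\kappa^{1/2}}\right\rceil,\qquad
L(t)=\frac{(2+3c)\,T}{4(2+c)\,t}+\log(K/\epsilon).
\]
We assume that $K\ge1$, since the estimator is not defined otherwise. For $0\le j<K$, let
\[
t_j=s_4^2e^{-j/2},\qquad
\lambda_j=\sqrt{\frac{2L(t_j)}{n(\kappa-1)}},\qquad
\beta_j=\sqrt{2(2+c)\kappa Tn\,t_je^{1/4}},
\]
and
\begin{gather*}
\xi_j=\frac{\kappa\lambda_j}{2},\qquad
\mu_j=(\kappa-1)\lambda_j+\frac{(2+c)\kappa T}{\beta_j},\qquad
\tau_j(t)=\frac{\beta_j}{2nt},\\
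\gamma_j=\frac{(\kappa-1)\lambda_j}{2}+\frac{(2+c)\kappa T}{\beta_j}
+\frac{(2+3c)\kappa T^2}{2\beta_j^2\lambda_j}+\frac{\log(K/\epsilon)}{n\lambda_j}.
\end{gather*}
For a unit vector $\theta$, define
\[
\rho_j(\theta,t)=\lambda_j^{-1}\,r_{\lambda_j}\Bigl(\sqrt{\lambda_j/t}\;\theta\Bigr),\qquad
\widetilde N_j(\theta)=\inf\bigl\{t>0:\rho_j(\theta,t)\le0\bigr\}.
\]
The function $\rho_j(\theta,\cdot)$ is continuous and non-increasing, and tends to
$\psi(-\lambda_j)/\lambda_j<0$ at infinity. Hence $\widetilde N_j(\theta)$ is finite, and it is a
zero of this function whenever it is positive.

Call a number $x\ge0$ \emph{admissible} for $\theta$ if, for all $0\le j<K$ and all $t>0$,
\begin{equation}\label{eq:adm}
\bigl|\rho_j(\theta,t)-z\bigr|\le\xi_jz^2+\mu_jz+\gamma_j+\tau_j(t),
\qquad\text{where } z=\frac xt-1 .
\end{equation}

\begin{cor}\label{cor:adm}
With probability at least $1-2\epsilon$, for every unit vector $\theta$, the number $N(\theta)$ is
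admissible for $\theta$.
\end{cor}

\begin{proof}
Apply Proposition \ref{prop:dev} to each pair $(\lambda_j,\beta_j)$, with $\epsilon/K$ in place of
$\epsilon$, and evaluate \eqref{eq:dev} at $\theta'=\sqrt{\lambda_j/t}\,\theta$. With
$z=N(\theta)/t-1$ we have $N(\theta')=\lambda_j(1+z)$. By \eqref{eq:mom} and the Cauchy--Schwarz
inequality,
\begin{gather*}
\E\bigl[(\langle\theta',X\rangle^2-\lambda_j)^2\bigr]
\le\lambda_j^2\bigl[\kappa z^2+(\kappa-1)(2z+1)\bigr],\\
\E\bigl[\langle\theta',X\rangle^2\|X\|^2\bigr]\le\kappa T\lambda_j(1+z),\qquad
\E\bigl[\|X\|^4\bigr]\le\kappa T^2 .
\end{gather*}
Divide \eqref{eq:dev} by $\lambda_j$, and use $4\le2+c$ and $4\le(2+3c)/2$.
\end{proof}

It remains to choose $j$ from the data. With the convention $1/0=+\infty$, consider the
non-increasing functions
\[
B_j(t)=\begin{cases}
\dfrac{\gamma_j+\tau_j(t)}{1-\mu_j-\gamma_j-2\tau_j(t)}
&\text{if }\xi_j+\mu_j+\gamma_j+2\tau_j(t)<1,\\[2mm]
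+\infty&\text{otherwise.}
\end{cases}
\]
Fix a threshold $\sigma\in[0,s_4^2]$. For a unit vector $\theta$, let
$u_j=\max\{\widetilde N_j(\theta),\sigma\}$, let $\hat\jmath$ be any minimizer of
$j\mapsto B_j(u_j)$, and set
\[
\widehat N(\theta)=\widetilde N_{\hat\jmath}(\theta).
\]
We extend $\widehat N$ to $\R^d$ by homogeneity of degree two. For $c=c_0$ this is exactly the
estimator of \cite[Proposition 2.3]{Giu}.

\begin{prop}\label{prop:main}
Let
\[
\zeta(t)=\cosh(1/8)\sqrt{2(\kappa-1)L(t)}+\cosh(1/4)\sqrt{\frac{2(2+c)\kappa T}{t}}
\]
and, writing $\eta=n^{-1/2}\zeta(\max\{t,\sigma\})$,
\[
B_*(t)=\begin{cases}
\dfrac{\eta}{1-4\eta}&\text{if }\bigl[6+(\kappa-1)^{-1}\bigr]\eta\le1,\\[2mm]
+\infty&\text{otherwise.}
\end{cases}
\]
With probability at least $1-2\epsilon$, for every $\theta\ne0$,
\begin{equation}\label{eq:main}
\left|\frac{\max\{N(\theta),\sigma\|\theta\|^2\}}{\max\{\widehat N(\theta),\sigma\|\theta\|^2\}}-1\right|
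\le B_*\bigl[\|\theta\|^{-2}N(\theta)\bigr],
\end{equation}
the inequality being void when its right-hand side is infinite.
\end{prop}

The proof is in Section \ref{sec:pmain}.

\medskip
Let us compare the constants. We have $2\cosh^2(1/8)\le2.032$ and $2\cosh^2(1/4)\le2.1277$. For
$c=c_0$ and $T\le\Tr(G)$, this gives
\begin{equation}\label{eq:num}
\zeta(t)\le\sqrt{2.032(\kappa-1)\left(\frac{0.73\Tr(G)}{t}+\log(K/\epsilon)\right)}
+\sqrt{\frac{98.5\,\kappa\Tr(G)}{t}} .
\end{equation}
The right-hand side is the function $\zeta_*$ of \cite{Giu}. Since $B_*$ increases with $\eta$, we
recover Proposition 2.3 of that paper in full. When $s_4$ is only an upper bound, $\Tr(G)$ in
\eqref{eq:num} has to be read as an upper bound too, at least equal to $T$. The same reading is
needed in \cite{Giu}, in finite and in infinite dimension, since the proof given there uses
$s_4^2\le\kappa^{1/2}\Tr(G)$.

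The choice $c=2$ replaces $0.73$ and $98.5$ in \eqref{eq:num} by $0.5$ and $8.52$, while $K$
increases by at most $5$.

\section{The infinite-dimensional setting}\label{sec:inf}

Suppose now that $X$ takes its values in a separable Hilbert space $\cH$ and satisfies
\eqref{eq:mom}. All the definitions of Section \ref{sec:fin} keep their meaning. Let $(\cH_k)$ be
increasing finite-dimensional subspaces with dense union, and let $\Pi_k$ be the orthogonal
projector on $\cH_k$.

\begin{prop}\label{prop:hilb}
Proposition \ref{prop:dev}, Corollary \ref{cor:adm} and Proposition \ref{prop:main} hold with $\cH$
in place of $\R^d$. If $B_*(\sigma)<+\infty$, then on the same event \eqref{eq:main} remains true
when $\widehat N(\theta)$ is replaced by any limit point of the sequence $\widehat N(\Pi_k\theta)$.
\end{prop}

\begin{proof}
Apply Proposition \ref{prop:dev} to $\Pi_kX$. Since $\|\Pi_kX\|\le\|X\|$, inequality \eqref{eq:dev}
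holds for all $\theta\in\cH_k$ with probability at least $1-2\epsilon$. These events decrease with
$k$, so their intersection also has probability at least $1-2\epsilon$. On it, \eqref{eq:dev} extends
to $\cH$, because both sides are continuous in $\theta$. The deduction of the two other statements
from \eqref{eq:dev} does not involve the dimension. Finally, if $B_*(\sigma)<+\infty$, then
$\sigma>0$ and $B_*$ is continuous and at most $1/2$. We can therefore write \eqref{eq:main} at
$\Pi_k\theta$ and pass to the limit along a subsequence.
\end{proof}

For $c=c_0$, the last assertion gives Proposition 3.2 of \cite{Giu}. The first one shows that the
projections can be left out of the estimator.

\medskip
The function $\widehat N$ need not be quadratic. As a complement, we estimate $\cG$ by an operator,
using a variant of the minimal norm construction of \cite{Giu}. Let $I(\theta)$ be the closed convex
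hull of the numbers admissible for $\theta$. Let $V=\Span\{X_1,\dots,X_n\}$ and let $\Theta_\delta$
be a finite $\delta$-net of the unit sphere of $V$. Among the positive semi-definite self-adjoint
operators that vanish on $V^\perp$ and satisfy
\[
\langle\cQ\theta,\theta\rangle\in I(\theta),\qquad\theta\in\Theta_\delta,
\]
let $\cQ$ minimize $\Tr(\cQ^2)$. If there is no such operator, put $\cQ=0$.

\begin{prop}\label{prop:op}
Assume that $B_*(\sigma)\le1/4$. With probability at least $1-2\epsilon$, for every unit vector
$\theta\in\cH$,
\[
\bigl|\max\{\langle\cQ\theta,\theta\rangle,\sigma\}-\max\{N(\theta),\sigma\}\bigr|
\le2mB_*(m)+5\delta\sqrt{\Tr(\cG^2)},
\]
where $m$ is the smaller of the two maxima on the left. Moreover $t\mapsto tB_*(t)$ is
non-decreasing on $[\sigma,+\infty[$, so that $m$ can be replaced by either of them.
\end{prop}

The proof is in Section \ref{sec:pop}. For $\kappa\ge3/2$ the assumption reads
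$8\zeta(\sigma)\le\sqrt n$. The bound has the form of \cite[Propositions 2.5 and 3.4]{Giu}, with $5$
in place of $7$ and with no term due to a projection on $\cH_k$.

\section{Proofs}\label{sec:proofs}

Sections \ref{sec:pdev} and \ref{sec:pmain} complete the proof of the main result. Section
\ref{sec:pop} concerns only the operator $\cQ$.

\subsection{Proof of Proposition \ref{prop:dev}}\label{sec:pdev}

Extend the function $1+t+t^2/2$ to $t\in\C$ by
\[
g(t)=1+\operatorname{Re}t+\frac{|t|^2}{2}=\frac{1+|1+t|^2}{2}\ge\frac12 .
\]

\begin{lem}\label{lem:sub}
If $f$ is a complex polynomial and $Z$ is a complex random variable with rotation invariant law,
then $\log g(f(0))\le\E\log g(f(Z))$.
\end{lem}

\begin{proof}
The function $\log g(f)$ is smooth, bounded below, and has Laplacian
$4|f'|^2/(1+|1+f|^2)^2\ge0$. Its value at $0$ is therefore at most its mean on any circle centered
at $0$. Condition on $|Z|$.
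\end{proof}

Let $W=U+\mathrm iU'$, where $U$ and $U'$ have law $\mathcal N(0,\beta^{-1}\mathrm I)$ and are
independent of each other and of the data. We write $\E_W$ for integration in $W$ alone. Fix a sign
$s\in\{-1,1\}$ and define, for $w\in\C^d$ and $x\in\R^d$,
\begin{gather*}
p(w,x)=s\bigl[(w^\top x)^2-\lambda\bigr],\qquad M(w)=\E\,g\bigl(p(w,X)\bigr),\\
H(w)=\sum_{\ell=1}^n\log g\bigl(p(w,X_\ell)\bigr)-n\log M(w).
\end{gather*}
There is no complex conjugation in $w^\top x$. Each logarithm is taken of a polynomial in the real
and imaginary parts of $w$ that is at least $1/2$, so $H$ is integrable under any Gaussian law.

For each $w$, the expectation of $e^{H(w)}$ over the sample is $1$. By Fubini's theorem and Markov's
inequality, $\E_We^{H(W)}\le\epsilon^{-1}$ with probability at least $1-\epsilon$. On this event, for
every $\theta\in\R^d$, a shift of $U$ followed by Jensen's inequality gives
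\[
\log(\epsilon^{-1})\ge
\log\E_W\exp\Bigl(H(\theta+W)-\beta\langle\theta,U\rangle-\frac{\beta\|\theta\|^2}{2}\Bigr)
\ge\E_WH(\theta+W)-\frac{\beta\|\theta\|^2}{2}.
\]
For fixed $x$, the variable $Z=W^\top x$ is a rotation invariant complex Gaussian, and
\begin{equation}\label{eq:poly}
p(\theta+W,x)=s\bigl[\langle\theta,x\rangle^2-\lambda+2\langle\theta,x\rangle Z+Z^2\bigr]
\end{equation}
is a polynomial in $Z$. Using in turn \eqref{eq:psi}, Lemma \ref{lem:sub}, and the bound on
$\E_WH(\theta+W)$ together with $\log M\le M-1$, we obtain
\begin{align*}
s\,r_\lambda(\theta)&\le\frac1n\sum_{\ell=1}^n\log g\bigl(p(\theta,X_\ell)\bigr)
\le\frac1n\sum_{\ell=1}^n\E_W\log g\bigl(p(\theta+W,X_\ell)\bigr)\\
&\le\E_WM(\theta+W)-1+\frac{\beta\|\theta\|^2}{2n}+\frac{\log(\epsilon^{-1})}{n}.
\end{align*}
By rotation invariance, $1$, $Z$ and $Z^2$ are orthogonal in $L^2$. Also
$\E_W|Z|^2=2\|x\|^2/\beta$ and $\E_W|Z|^4=8\|x\|^4/\beta^2$. Hence \eqref{eq:poly} yields
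\[
\E_W\,g\bigl(p(\theta+W,x)\bigr)-1
=s\bigl(\langle\theta,x\rangle^2-\lambda\bigr)
+\frac{\bigl(\langle\theta,x\rangle^2-\lambda\bigr)^2}{2}
+\frac{4\langle\theta,x\rangle^2\|x\|^2}{\beta}+\frac{4\|x\|^4}{\beta^2}.
\]
Integrating in $x$ under the law of $X$ computes $\E_WM(\theta+W)-1$. A union bound over the two
signs gives \eqref{eq:dev}. \qed

\subsection{Proof of Proposition \ref{prop:main}}\label{sec:pmain}

The rest of the argument is deterministic. The first lemma shows that $B_j(u_j)$ bounds the relative
error of $u_j$. It plays the role of \cite[Propositions 2.1 and 2.2]{Giu}.

\begin{lem}\label{lem:inv}
Let $x$ be admissible for the unit vector $\theta$, let $v=\max\{x,\sigma\}$ and let $0\le j<K$.
\begin{itemize}
\item[(a)] If $t\ge u_j$ and $B_j(t)<+\infty$, then $v<\bigl(1+B_j(t)\bigr)t$.
\item[(b)] If $B_j(u_j)<+\infty$, then $v\ge\bigl(1-B_j(u_j)\bigr)u_j$.
\end{itemize}
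\end{lem}

\begin{proof}
In case (b), put $t=u_j$. Drop the index $j$, and write $B=B(t)$ and $D=1-\mu-\gamma-2\tau(t)$.
Then $\xi<D$, $\gamma+\tau(t)=BD$ and $1-\mu>D(1+B)$, so that
\begin{equation}\label{eq:q}
q(y):=(1-\mu)y-\xi y^2-\gamma-\tau(t)>D(1-y)(y-B),\qquad y>0 .
\end{equation}
If (a) fails, then $v>\sigma$, so $v=x$. At the point $t'=x/(1+B)\ge t\ge\widetilde N(\theta)$,
inequality \eqref{eq:adm} has $z=B$ and gives $0\ge\rho(\theta,t')\ge q(B)$. This contradicts
\eqref{eq:q}.

If (b) fails, then $u>\sigma$, so $u=\widetilde N(\theta)$ and $\rho(\theta,u)=0$. At the point $u$,
inequality \eqref{eq:adm} has $z=-y$ with $B<y\le1$ and gives $q(y)\le-2\mu y$. This contradicts
\eqref{eq:q} again.
\end{proof}

The second lemma finds an index suited to a given level $v$. The computation \eqref{eq:cosh} is the
one made in \cite[Section 7.2]{Giu}.

\begin{lem}\label{lem:grid}
Let $v\in[\sigma,s_4^2]$ satisfy $B_*(v)<+\infty$, and let $\eta=n^{-1/2}\zeta(v)$. There is an index
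$j$ such that
\[
B_j(v/h)\le\frac{h\eta}{1-3\eta},\qquad 1\le h\le3/2 .
\]
\end{lem}

\begin{proof}
Since $6\eta\le1$, the second term of $\zeta$ shows that $v\ge72(2+c)\kappa T/n\ge t_{K-1}$. As
$v\le t_0$, we can choose $j$ with $|\log(t_j/v)|\le1/4$. Put
\[
\lambda_*=\sqrt{\frac{2L(v)}{n(\kappa-1)}},\qquad\beta_*=\sqrt{2(2+c)\kappa Tnv}.
\]
Then $|\log(\lambda_j/\lambda_*)|\le1/8$ and $0\le\log(\beta_j/\beta_*)\le1/4$. Since
$\beta_j\ge\beta_*$, the last two terms of $\gamma_j$ add up to at most $L(v)/(n\lambda_j)$. Therefore
\begin{equation}\label{eq:cosh}
\begin{aligned}
\gamma_j+\tau_j(v)
&\le\frac{(\kappa-1)\lambda_j}{2}+\frac{L(v)}{n\lambda_j}
+\frac{(2+c)\kappa T}{\beta_j}+\frac{\beta_j}{2nv}\\
&=\sqrt{\frac{2(\kappa-1)L(v)}{n}}\cosh\Bigl(\log\frac{\lambda_j}{\lambda_*}\Bigr)
+\sqrt{\frac{2(2+c)\kappa T}{nv}}\cosh\Bigl(\log\frac{\beta_j}{\beta_*}\Bigr)\le\eta .
\end{aligned}
\end{equation}
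By definition $\mu_j\le2\gamma_j$, $\xi_j\le\kappa\gamma_j/(\kappa-1)$ and $\tau_j(v/h)=h\tau_j(v)$.
Hence
\[
\gamma_j+\tau_j(v/h)\le h\eta,\qquad
\mu_j+\gamma_j+2\tau_j(v/h)\le3\eta,\qquad
\xi_j+3\eta\le\bigl[4+(\kappa-1)^{-1}\bigr]\eta<1,
\]
and the claim follows from the definition of $B_j$.
\end{proof}

We now work on the event of Corollary \ref{cor:adm}. By homogeneity we may take $\|\theta\|=1$. Let
$v=\max\{N(\theta),\sigma\}$, which is at most $s_4^2$, and assume that $b=B_*(v)=\eta/(1-4\eta)$ is
finite. Lemma \ref{lem:grid}, with $h=1+b=(1-3\eta)/(1-4\eta)\le3/2$, provides an index $j$ such that
\[
B_j(t)\le b,\qquad\text{where } t=\frac{v}{1+b}.
\]
If $t\ge u_j$, Lemma \ref{lem:inv}(a) would give $v<(1+b)t=v$. Thus $u_j>t$, and
\[
B_{\hat\jmath}(u_{\hat\jmath})\le B_j(u_j)\le B_j(t)\le b .
\]
The two parts of Lemma \ref{lem:inv}, for the index $\hat\jmath$ and at the point $u_{\hat\jmath}$,
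now give $|v/u_{\hat\jmath}-1|\le b$. This is \eqref{eq:main}. \qed

\subsection{Proof of Proposition \ref{prop:op}}\label{sec:pop}

For $t\ge\sigma$ we have $\eta=n^{-1/2}\zeta(t)\le1/8$, and
\[
F(t):=tB_*(t)=\frac{t\eta^2}{\eta(1-4\eta)} .
\]
The numerator is non-decreasing in $t$. The denominator is non-increasing in $t$, because $\eta$ is,
and $\eta\mapsto\eta(1-4\eta)$ increases on $[0,1/8]$. So $F$ is non-decreasing. From now on we work
on the event of Corollary \ref{cor:adm}.

\medskip\noindent
\textbf{Step 1.} Let $x\le x'$ belong to $I(\theta)$, put $v=\max\{x,\sigma\}$ and
$v'=\max\{x',\sigma\}$, and assume that $v\le s_4^2$. We claim that $v'-v\le2F(v)$.

The conclusions of Lemma \ref{lem:inv}, with weak inequalities, extend from admissible numbers to
their closed convex hull. Take the index $j$ given by Lemma \ref{lem:grid} for $v$, and put
$b=\eta/(1-3\eta)$ and $t=\max\{u_j,v\}$, so that $B_j(t)\le b$. Part (a) gives $v'\le(1+b)t$. We
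also have $v\ge(1-b)t$, by part (b) if $t=u_j$ and trivially if $t=v$. Hence
$v'-v\le2bv/(1-b)=2F(v)$.

\medskip\noindent
\textbf{Step 2.} Every unit vector $\theta$ is within distance $\delta$ of a unit vector $\theta'$
such that $\langle\cQ\theta',\theta'\rangle\in I(\theta')$.

If $\Pi_V$ is the orthogonal projector on $V$, the operator $\Pi_V\cG\Pi_V$ satisfies the constraints
defining $\cQ$. So $\cQ$ satisfies them too, and $\Tr(\cQ^2)\le\Tr(\cG^2)$.

If $\theta\in V^\perp$, take $\theta'=\theta$. Indeed $\rho_j(\theta,\cdot)$ is then constant, and
letting $t\to+\infty$ in \eqref{eq:adm} for $x=N(\theta)$ shows that $0$ is admissible. Otherwise
write $\theta=a\theta_0+\theta_\perp$, with $0<a\le1$, $\theta_0$ a unit vector of $V$ and
$\theta_\perp\in V^\perp$. Choose $\theta_1\in\Theta_\delta$ within distance $\delta$ of $\theta_0$
and put $\theta'=a\theta_1+\theta_\perp$. Since $\rho_j(\theta',t)=\rho_j(\theta_1,t/a^2)$ and
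$\tau_j(t/a^2)\le\tau_j(t)$, we have $a^2I(\theta_1)\subset I(\theta')$. In particular $I(\theta')$
contains $a^2\langle\cQ\theta_1,\theta_1\rangle=\langle\cQ\theta',\theta'\rangle$.

\medskip\noindent
\textbf{Step 3.} Apply Step 1 to the two elements $\langle\cQ\theta',\theta'\rangle$ and
$N(\theta')\le s_4^2$ of $I(\theta')$. Passing from $\theta'$ to $\theta$ changes each of the two
quadratic forms by at most $\omega=2\delta\sqrt{\Tr(\cG^2)}$. The difference to be bounded is
therefore at most $2F(m+\omega)+2\omega$. Finally
$F(m+\omega)\le(m+\omega)B_*(m)\le F(m)+\omega/4$, which gives the result. \qed

\end{document}
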